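\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\GN}{\partial\Omega_N}
\newcommand{\GD}{\partial\Omega_D}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Necessary and sufficient conditions for energy decay of the wave
equation with friction and measure-valued memory on the boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the wave equation with a Dirichlet condition on part of the boundary
and, on the rest, a feedback made of a positive friction and of the convolution
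of the velocity with a real measure $\mu$. Cut $\mu$ into pieces with hat
functions centred at the integers, and let $a_j$ be the sup norm of the Fourier
transform of the $j$-th piece. We assume $\sum a_j<\infty$, which holds for every
finite measure. We prove that the system is exponentially stable in all the
geometries considered by Cornilleau and Nicaise if and only if $a_j$ decays
exponentially and the real part of the impedance is positive at nonzero
frequencies and bounded away from zero at high frequencies. Under this
positivity condition and in each of these geometries, the square root of the
wave energy obeys a given polynomial or stretched exponential bound, uniformly
in the data, exactly when $a_j$ does. For integrable kernels asymptotic to such a
rate we also find the leading term of the solution. No smallness, sign or
monotonicity is required of $\mu$.
\end{abstract}

\section*{Introduction}

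Let $\Omega\subset\R^n$, $n\ge2$, be a bounded connected Lipschitz domain with
outward unit normal $\nu$. Let $(\GD,\GN)$ be a measurable partition of its
boundary, with $\GD$ of positive measure, and let $b\in L^\infty(\GN)$, $b\ge0$.
We call these data a \emph{configuration}. This paper deals with the problem
\[
(S)\quad\left\{\begin{array}{ll}
u''-\Delta u=0&\text{in }(0,\infty)\times\Omega,\\
u=0&\text{on }(0,\infty)\times\GD,\\
\partial_\nu u+b\left(\mu_0u'(t)+\int_0^tu'(t-\tau)\,d\mu(\tau)\right)=0
&\text{on }(0,\infty)\times\GN,\\
u(0)=u_0,\quad u'(0)=u_1&\text{in }\Omega,
\end{array}\right.
\]
and with the decay of the wave energy
\[
E_0(t)=\frac12\int_\Omega|u'(t)|^2+|\nabla u(t)|^2\,dx .
\]
Here $\mu_0>0$, and $\mu$ is a real measure on $[0,\infty)$ with finite variation
on bounded intervals. We take $\mu(\{0\})=0$, an atom at the origin being counted
in $\mu_0$.

Two properties of the configuration will be used.
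\begin{itemize}
\item[(G)] The problem without memory ($\mu=0$) is exponentially stable, that is,
$E_0(t)\le Ce^{-ct}E_0(0)$ for all its solutions and some $C,c>0$.
\item[(R)] Near some boundary point $x_0$, the boundary is of class $\mathcal C^2$
and is contained in $\GN$, and $b$ is Lipschitz and positive.
\end{itemize}

\begin{example}\label{multiplier}
We speak of a \emph{multiplier configuration} in the setting of Cornilleau and
Nicaise \cite{CN}. There $\partial\Omega$ is $\mathcal C^2$ and $b=m\cdot\nu$,
where $m$ is a $\mathcal C^1$ vector field on $\bar\Omega$ with
\[
\inf\dv m>\sup(\dv m-2\lambda_m),\qquad
m\cdot\nu\ge0\text{ on }\GN,\qquad m\cdot\nu\le0\text{ on }\GD,
\]
and $\lambda_m$ is the least eigenvalue of the symmetric part of $\nabla m$. If
the closures of $\GD$ and $\GN$ meet, the component of $m$ along the outward
conormal of $\GN$ is required to be nonpositive on the interface.

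Property (G) is then the case $\mu=0$ of \cite[Theorem 3]{CN}; see also
\cite{CLO,Ko}. Moreover $\lambda_m>0$, so that
$\int_{\partial\Omega}m\cdot\nu=\int_\Omega\dv m>0$, and (R) holds at any point
where $m\cdot\nu>0$. The simplest instances are the \emph{shells}
\[
\Omega_R=\{1<|x|<R\},\qquad\GD=\{|x|=1\},\qquad\GN=\{|x|=R\},\qquad b=1,
\]
which correspond to $m(x)=x/R$. Other configurations with property (G) are
provided by geometric control theory \cite{BLR}.
\end{example}

Problem $(S)$ was first treated separately for smooth memory kernels
\cite{ACS,Gu} and for delays \cite{NP,NP2}. The main theorem of \cite{CN} covers
both: in a multiplier configuration, $(S)$ is exponentially stable if
\begin{equation}\label{CNcond}
\int_0^\infty e^{\alpha t}\,d|\mu|(t)<\mu_0\quad\text{for some }\alpha>0 .
\end{equation}
Other work on boundary memory trades smallness for structure of the kernel.
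Alabau-Boussouira, Pr\"uss and Zacher \cite{APZ} treat a class of singular
kernels. Peralta \cite{Pe} and Stahn \cite{St} treat completely monotone
kernels. Monteghetti, Haine and Matignon \cite{MHM} prove asymptotic stability,
without a rate, for several classes of positive-real impedances. Recently
Bomisso obtained two-sided decay estimates, for an energy that includes the
stored memory, in abstract systems with monotone memory densities \cite{Bo1},
and with completely monotone kernels and a bounded memory observation
\cite{Bo2}. The latter paper, which uses operator-valued Wiener inversion, is
the closest to ours in method. That exponential stability forces exponential
decay of the kernel is known, under additional hypotheses, for
finite-dimensional Volterra equations \cite{Mu,AR2} and in viscoelasticity
\cite{FP}.

Our aim is to replace \eqref{CNcond} by a condition that is necessary and
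sufficient, and to do the same for slower rates. The total variation of $\mu$
turns out not to be the relevant quantity. We set $\chi_j(t)=\max(1-|t-j|,0)$ and
\[
a_j=\sup_{\omega\in\R}\Big|\int_0^\infty\chi_j(t)e^{-\ii\omega t}\,d\mu(t)\Big|,
\qquad j\ge0,
\]
and we assume \emph{throughout the paper} that
\begin{equation}\label{sum}
\sum_{j\ge0}a_j<\infty .
\end{equation}
Since $\sum\chi_j=1$ on $[0,\infty)$, every finite measure satisfies \eqref{sum}.
The impedance is
\begin{equation}\label{z}
z(s)=\mu_0+\sum_{j\ge0}\int_0^\infty\chi_j(t)e^{-st}\,d\mu(t),\qquad\re s\ge0 .
\end{equation}
For a finite measure this is $\mu_0+\int e^{-st}d\mu(t)$. We consider three
conditions on it.
\begin{itemize}
\item[(P)] $\re z(\ii\omega)>0$ for every $\omega>0$.
\item[(H)] $\liminf_{\omega\to+\infty}\re z(\ii\omega)>0$.
\item[(N)] If $\re s\ge0$, the only weak solution $v\in H^1(\Omega)$ of
$\Delta v=s^2v$ with $v=0$ on $\GD$ and $\partial_\nu v+sz(s)bv=0$ on $\GN$ is
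$v=0$.
\end{itemize}

We prove that \emph{$(S)$ is exponentially stable in every multiplier
configuration if and only if {\rm(P)} and {\rm(H)} hold and $a_j$ decays
exponentially} (Theorem \ref{all}). This rests on a result for a fixed
configuration (Theorem \ref{main}): under (G), (R), (H) and (N),
\[
E_0(t)\le C\varphi(t)^2E_0(0)\ \text{ for all solutions}
\quad\Longleftrightarrow\quad a_j=O(\varphi(j)),
\]
for a class of rates $\varphi$ containing $(1+t)^{-p}$, $p>0$, and $e^{-t^q}$,
$0<q<1$. Under the same hypotheses, $(S)$ is exponentially stable if and only if
$a_j$ decays exponentially. Condition (N) follows from (G) and (P), and (H) is
automatic for integrable kernels. Finally, under (G), (H) and (N), we compute the
leading term of every solution when $\mu$ has a density asymptotic to an
integrable rate of this class (Theorem \ref{profile}). We do not decide whether
(H) is necessary for stability in one given configuration.

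The use of positivity of the impedance is classical in feedback theory (see
\cite{GLO}), and so is the use of frequency methods for equations with memory
(see \cite{Pr}). To our knowledge, the identification of $(a_j)$ as the quantity
that governs the decay, the converse statements, and the sharp rates for general
signed measures are new.

Section 1 contains the facts on sequences and convolution operators that we
need. Section 2 constructs the solutions and their Laplace transforms. The decay
theorems are stated and proved in Section 3. Section 4 gives examples, among
them exponentially stable systems with arbitrarily large delay terms or with an
exponentially growing kernel.

We write $A\lesssim B$ when $A\le CB$ with $C$ independent of time, frequency and
initial data. Functions are complex valued, and $\hat v(s)=\int e^{-st}v(t)\,dt$.

\section{Preliminary results}

A positive nonincreasing function $\varphi$ on $[0,\infty)$ is an
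\emph{admissible rate} if $\varphi(t+1)/\varphi(t)\to1$ as $t\to\infty$ and if the
numbers
\[
\kappa_i=\sup_{j\ge2i}\frac{\varphi(j-i)}{\varphi(j)},\qquad i=0,1,2,\dots,
\]
satisfy $\sup\kappa_i<\infty$ or $\sum\kappa_i\varphi(i)<\infty$. The rate
$(1+t)^{-p}$, $p\ge0$, is admissible because $\kappa_i\le2^p$. The rate
$e^{-t^q}$, $0<q<1$, is admissible because
$\kappa_i\varphi(i)=e^{-(2-2^q)i^q}$.

Consider the nonnegative summable sequences $(r_j)_{j\in\mathbb Z}$ that vanish
for all sufficiently negative $j$. Let $\cS_\varphi$ be the set of those with
$r_j=O(\varphi(j))$ as $j\to+\infty$, and $\cS_{\exp}$ the set of those with
$r_j=O(e^{-\epsilon j})$ for some $\epsilon>0$. A \emph{decay class} $\cS$ is
either $\cS_{\exp}$ or $\cS_\varphi$ with $\varphi$ admissible. The choice
$\varphi=1$ just expresses summability. Sequences indexed by $j\ge0$ are extended
by zero. The following lemma uses the usual splitting from the theory of
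subexponential sequences (see \cite{CNW}).

\begin{lemma}\label{seq}
Let $\cS$ be a decay class.
\begin{itemize}
\item[(a)] $\cS$ contains $\cS_{\exp}$ and is stable under sums, shifts and
convolutions.
\item[(b)] Let $(r_j)_{j\ge0}$ be nonnegative and summable. If $r\le l+h*r$ with
$l,h\in\cS$ and $\sum h_j<1$, then $r\in\cS$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Only the convolution in $\cS_\varphi$ needs a comment, the rest being
immediate from the definitions. After a shift, let $h,l\in\cS_\varphi$ be
supported in $j\ge0$. In both cases of the definition
$\sum\kappa_i(h_i+l_i)<\infty$, and
\[
(h*l)_j\le\sum_{0\le i\le j/2}(h_il_{j-i}+l_ih_{j-i})
\lesssim\varphi(j)\sum_{i\ge0}\kappa_i(h_i+l_i).
\]

(b) Let first $\cS=\cS_\varphi$. For $\delta>0$ the number
$Q=\sup_{j\ge0}r_j/(\varphi(j)+\delta)$ is finite. Fix $\theta$ with
$\sum h_i<\theta<1$ and write
\[
(h*r)_j=\sum_{i\le j/2}h_ir_{j-i}+\sum_{0\le i<j/2}r_ih_{j-i}.
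\]
By dominated convergence,
$\sum_{i\le j/2}h_i\varphi(j-i)/\varphi(j)\to\sum h_i$. Hence the first sum is at
most $\theta Q(\varphi(j)+\delta)$ for $j\ge j_0$, with $j_0$ independent of
$\delta$.

In the second sum $h_{j-i}\le C\kappa_i\varphi(j)$. If $(\kappa_i)$ is bounded,
this sum is $O(\varphi(j))$. Otherwise we cut it at $i=N$ and bound it by
\[
C_N\varphi(j)+Q\Big(C\varphi(j)\sum_{i>N}\kappa_i\varphi(i)
+\delta\sum_{i>N}h_i\Big)
\le C_N\varphi(j)+\frac{1-\theta}2Q(\varphi(j)+\delta),
\]
for a large $N$ independent of $\delta$. In both cases
$Q\le C'+\frac{1+\theta}2Q$ with $C'$ independent of $\delta$, and we let
$\delta\to0$.

If $\cS=\cS_{\exp}$, choose $\epsilon>0$ such that $l_j\le Ce^{-\epsilon j}$ and
$\theta=\max(\sum h_i,\sum h_ie^{\epsilon i})<1$. Then
$Q=\sup_{j\ge0}r_j/(e^{-\epsilon j}+\delta)$ satisfies $Q\le C+\theta Q$, and we
conclude in the same way.
\end{proof}

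For a function $v$ of time, let $v_j$ be the restriction of $v(j+\cdot)$ to
$(0,1)$, and $\|v_j\|$ its $L^2$ norm. Let $Y_1,Y_2$ be Hilbert spaces. A bounded
operator $F:L^2(\R;Y_1)\to L^2(\R;Y_2)$ that commutes with the translation by $1$
has the form
\[
(Fv)_j=\sum_iF_{j-i}v_i,\qquad F_j:L^2(0,1;Y_1)\to L^2(0,1;Y_2).
\]
We call $F$ a \emph{block operator} and put $|F|_j=\|F_j\|$. Then
$|F\tilde F|\le|F|*|\tilde F|$ and $|F^*|_j=|F|_{-j}$, and every summable family
of blocks defines a block operator. We say that $F$ is \emph{causal} if $F_j=0$
for $j<0$. A causal operator also acts, through finite sums, on locally square
integrable functions that vanish for $t<0$.

The theorem of Bochner and Phillips \cite{BP} states that if an absolutely
convergent Fourier series with values in a unital Banach algebra is invertible at
each point, then its inverse has an absolutely convergent Fourier series. If
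$|F|\in\ell^1$, then $F$ is unitarily equivalent to the multiplication by the
continuous function $\sum F_je^{\ii j\theta}$. So for $Y_1=Y_2$,
\begin{equation}\label{BP}
|F|\in\ell^1\text{ and }F\text{ invertible on }L^2(\R;Y_1)
\quad\Longrightarrow\quad|F^{-1}|\in\ell^1 .
\end{equation}

The next lemma will give both directions of Theorem \ref{main}. The device of
truncating an inverse is also used, for polynomial weights, in
\cite[Lemma 3.7]{Bo2}.

\begin{lemma}\label{division}
Let $\cS$ be a decay class and let $F,K$ be block operators. Assume that $FF^*$
is invertible, that $K$ is causal and that $|K|\in\ell^1$. If $|F|\in\cS$ and
$|KF|\in\cS$, then $|K|\in\cS$.
\end{lemma}

\begin{proof}
By \eqref{BP}, the right inverse $L=F^*(FF^*)^{-1}$ of $F$ has summable blocks.
Let $L^N$ be obtained by keeping only the blocks $L_j$ with $|j|\le N$, and put
\[
H=I-FL^N=F(L-L^N).
\]
The first expression shows that $|H|\in\cS$. The second shows that
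$\sum|H|_j<1$ for large $N$. Since $K=(KF)L^N+KH$, we have
$|K|\le|KF|*|L^N|+|H|*|K|$, and Lemma \ref{seq} applies.
\end{proof}

We now relate these notions to the measure. The $j$-th term of the series
\eqref{z} is entire and bounded on $\re s\ge0$. By the Phragm\'en--Lindel\"of
principle it is bounded there by $a_j$. Hence $z$ is bounded and continuous on
$\re s\ge0$ and holomorphic inside, and $\re z$ is the Poisson integral of its
boundary values. Moreover $z(\bar s)=\overline{z(s)}$, and $z(s)\to\mu_0$ as
$s\to+\infty$ along the real axis.

Let $Y\ne\{0\}$ be a Hilbert space. By Plancherel's theorem, the convolution with
$\chi_j\mu$ has norm $a_j$ on $L^2(\R;Y)$. Therefore
\[
Mv=\sum_{j\ge0}(\chi_j\mu)*v
\]
defines a causal block operator, which is the Fourier multiplier
$z(\ii\omega)-\mu_0$. If $v$ vanishes for $t<0$, then $Mv=\mu*v$.

\begin{proposition}\label{blocks}
For all $j\ge0$,
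\begin{equation}\label{aM}
a_j\le|M|_j\le a_{j-1}+a_j+a_{j+1}.
\end{equation}
Furthermore, $a\in\cS_{\exp}$ if and only if $z$ has a bounded holomorphic
extension to some half-plane $\re s>-\epsilon$, $\epsilon>0$.
\end{proposition}

\begin{proof}
For $g\in L^2(0,1;Y)$, extended by zero,
$(M_jg)(t)=\int g(j+t-\tau)\,d\mu(\tau)$. Only the restriction of $\mu$ to
$(j-1,j+1)$ is involved, so $\mu$ may be replaced by
$(\chi_{j-1}+\chi_j+\chi_{j+1})\mu$. This gives the upper bound.

The set of $t\in(0,1)$ with $0<j+t-\tau<1$ has length $\chi_j(\tau)$. So for
$g(t)=e^{\ii\omega t}\xi$ with $\|\xi\|_Y=1$,
\[
(M_jg,g)=e^{\ii\omega j}\int\chi_j(\tau)e^{-\ii\omega\tau}\,d\mu(\tau),
\]
which gives the lower bound.

On $\re s\le0$, the Phragm\'en--Lindel\"of principle bounds the $j$-th term of
\eqref{z} by $a_je^{(j+1)|\re s|}$. Thus $z$ extends if $a\in\cS_{\exp}$.
Conversely, let $z$ be bounded and holomorphic on $\re s>-\epsilon$, and let $v$
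be supported in $[0,1]$. Then $(z-\mu_0)\hat v$ belongs to the Hardy space $H^2$
of this half-plane, and the Paley--Wiener theorem gives
$\|e^{\epsilon t}Mv\|_{L^2}\lesssim\|v\|_{L^2}$. Hence
$a_j\le|M|_j\lesssim e^{-\epsilon j}$.
\end{proof}

\section{Well-posedness}

Replacing $(b,\mu_0,\mu)$ by $(\mu_0b,1,\mu/\mu_0)$ changes neither $(S)$, nor the
product $bz$, nor any of our hypotheses. In this section and in the proofs of
Theorems \ref{main} and \ref{profile} we therefore take $\mu_0=1$.

\subsection{Energy solutions}

Let $V=\{v\in H^1(\Omega):v=0\text{ on }\GD\}$, normed by $\|\nabla v\|_{L^2}$,
and let $\cH=V\times L^2(\Omega)$ and $U=L^2(\GN)$. We use the bilinear pairing
between $V'$ and $V$, and define $A:V\to V'$, $B:V\to U$ and $B^*:U\to V'$ by
\[
\langle Av,w\rangle=\int_\Omega\nabla v\cdot\nabla w\,dx,\qquad
Bv=b^{1/2}v|_{\GN},\qquad
\langle B^*f,w\rangle=\int_{\GN}f\,Bw\,d\sigma .
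\]
The operator $A$ is an isomorphism and $B$ is compact.

Solutions on a time interval $J$ are always sought in the class
\[
u\in\mathcal C(J;V)\cap\mathcal C^1(J;L^2(\Omega)),\qquad
Bu\in H^1_{\rm loc}(J;U),
\]
and equations are understood in the sense of $V'$-valued distributions. We write
\[
X=(u,u'),\qquad y=(Bu)',\qquad\xi=(u_0,u_1),
\]
so that $2E_0=\|X\|_\cH^2$. With $J=[0,\infty)$ and $y$ extended by zero, problem
$(S)$ reads
\[
u''+Au+B^*(y+My)=0,\qquad X(0)=\xi .
\]
We compare it with the forced problem without memory,
\begin{equation}\label{forced}
u''+Au+B^*y=B^*f,\qquad X(0)=\xi .
\end{equation}
The following fact is known (see \cite{WT}); we include the short proof.

\begin{lemma}\label{ref}
For $\xi\in\cH$ and $f\in L^2_{\rm loc}([0,\infty);U)$, problem \eqref{forced} has
a unique solution, and
\begin{equation}\label{energy}
\|X(t)\|^2+\int_0^t\|y\|_U^2\le\|\xi\|^2+\int_0^t\|f\|_U^2 .
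\end{equation}
\end{lemma}

\begin{proof}
The operator $\mathcal A(v,w)=(w,-Av-B^*Bw)$, with domain
$\{(v,w)\in V\times V:Av+B^*Bw\in L^2(\Omega)\}$, is dissipative on $\cH$, and
$I-\mathcal A$ is onto by the Lax--Milgram lemma. Let $\xi\in D(\mathcal A)$ and
$f\in\mathcal C_c^\infty((0,\infty);U)$. In terms of $W=X-(A^{-1}B^*f,0)$ the
problem becomes $W'=\mathcal AW-(A^{-1}B^*f',0)$, which has a classical solution.
For this solution
\[
\frac d{dt}\|X\|^2=-2\|y\|_U^2+2\re(f,y)_U\le\|f\|_U^2-\|y\|_U^2 .
\]
Existence and \eqref{energy} follow by density. If $\xi=0$ and $f=0$, then
$\int_0^tu$ is a classical solution with zero data, so it vanishes.
\end{proof}

We write the boundary velocity of \eqref{forced} as $y=y^\xi+Gf$, where $y^\xi$
corresponds to $f=0$. By \eqref{energy} and time invariance, $G$ extends to a
causal contraction of $L^2(\R;U)$ that commutes with translations.

\begin{theorem}\label{wp}
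For every $\xi\in\cH$, problem $(S)$ has a unique solution. For each $T>0$,
\[
\sup_{[0,T]}\|X\|+\|y\|_{L^2(0,T;U)}\le C_T\|\xi\| .
\]
\end{theorem}

\begin{proof}
Solving $(S)$ amounts to solving \eqref{forced} with $f=-My$, where
\begin{equation}\label{loop}
(I+GM)y=y^\xi .
\end{equation}
Give $L^2(0,T;U)$ the norm $\|e^{-\beta t}y\|_{L^2}$. Since
$\int_0^t\|Gf\|^2\le\int_0^t\|f\|^2$ for all $t$ and the weight decreases, $G$ is
still a contraction. The norm of $M$ is at most
$\int_{[0,T]}e^{-\beta t}d|\mu|(t)$, which is less than $1$ for large $\beta$. So
$I+GM$ is invertible on this space, and \eqref{energy} gives the estimate.
\end{proof}

We measure the uniform decay of $(S)$ by the sequence
\[
\rho_j=\sup\Big\{\big(E_0(t)/E_0(0)\big)^{1/2}:\ j\le t\le j+1,\
\xi\in\cH\setminus\{0\}\Big\},\qquad j\ge0 .
\]
Thus $\rho\in\cS_{\exp}$ means that $(S)$ is exponentially stable, and
$\rho\in\cS_\varphi$ means that $\sum\rho_j<\infty$ and
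$E_0(t)\lesssim\varphi(t)^2E_0(0)$.

\subsection{The stationary problem}

For $\re s\ge0$ we define two operators from $V$ to $V'$,
\[
\Lambda(s)=s^2+A+sz(s)B^*B,\qquad\Lambda_0(s)=s^2+A+sB^*B .
\]
They are symmetric for the bilinear pairing. As compact perturbations of $A$,
they are Fredholm of index $0$. Condition (N) says that $\Lambda(s)$ is injective
for $\re s\ge0$.

\begin{proposition}\label{laplace}
Assume that $\sum\rho_j<\infty$, and let $\re s\ge0$. Then $\Lambda(s)$ is
invertible, and every solution of $(S)$ satisfies
\begin{equation}\label{lap}
\Lambda(s)\hat u(s)=su_0+u_1+z(s)B^*Bu_0 .
\end{equation}
Moreover, if $v\in V$ and $\Lambda(s)v\in L^2(\Omega)$, then
\begin{equation}\label{resolvent}
|s|\,\|v\|_{L^2}\le\Big(\sum_j\rho_j\Big)\|\Lambda(s)v\|_{L^2}.
\end{equation}
\end{proposition}

\begin{proof}
Extend $u$ and $y$ by zero to $t<0$. In the sense of distributions on $\R$,
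\[
u''+Au+B^*(y+\mu*y)=\delta_0'u_0+\delta_0u_1,\qquad y=(Bu)'-\delta_0Bu_0 .
\]
Convolve with $\eta\in\mathcal C_c^\infty(0,1)$ such that $\hat\eta(s)\ne0$. The
function $\eta*y=\eta'*Bu-\eta Bu_0$ satisfies $\sum_j\|(\eta*y)_j\|<\infty$, and
by \eqref{aM} so does $M(\eta*y)$. All terms of the convolved equation are
therefore integrable in time. Taking Laplace transforms and dividing by
$\hat\eta(s)$ gives \eqref{lap}.

With $u_0=0$ we see that the closed range of $\Lambda(s)$ contains $L^2(\Omega)$,
which is dense in $V'$. So $\Lambda(s)$ is onto, hence invertible. For such data
$s\hat u$ is the Laplace transform of $u'$, which gives \eqref{resolvent}.
\end{proof}

Suppose now that (G) holds. In \eqref{forced}, split $f$ into its restrictions to
the intervals $(i,i+1)$, and use \eqref{energy} and (G) for each of them. This
gives, for some $c>0$,
\begin{equation}\label{response}
\sup_{[j,j+1]}\|X\|+\|y_j\|\lesssim
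e^{-cj}\|\xi\|+\sum_{i=0}^je^{-c(j-i)}\|f_i\| .
\end{equation}
In particular $|G|\in\cS_{\exp}$. By Proposition \ref{laplace} with $\mu=0$,
$\Lambda_0(s)$ is invertible for $\re s\ge0$. The Laplace transform of
\eqref{forced} shows that $G$ has the transfer function
\[
\hat G(s)=sB\Lambda_0(s)^{-1}B^* .
\]
This function is norm continuous on $\re s\ge0$ and holomorphic inside, and its
values are compact operators on $U$.

\section{Stabilization and exact decay rates}

\subsection{A fixed configuration}

\begin{theorem}\label{main}
Assume \eqref{sum} and let $\cS$ be a decay class.
\begin{itemize}
\item[(i)] If {\rm(G)}, {\rm(H)} and {\rm(N)} hold and $a\in\cS$, then
$\rho\in\cS$. Moreover there is $r\in\cS$ such that $\|y_j\|\le r_j\|\xi\|$ for
all solutions.
\item[(ii)] If {\rm(R)} holds and $\rho\in\cS$, then {\rm(N)} holds and $a\in\cS$.
\end{itemize}
In particular, under {\rm(G)}, {\rm(R)} and {\rm(H)}, one has $\rho\in\cS$ if and
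only if {\rm(N)} holds and $a\in\cS$.
\end{theorem}

For part (i) we invert \eqref{loop} on the whole time axis.

\begin{lemma}\label{invert}
Under {\rm(G)}, {\rm(H)} and {\rm(N)}, the operator $I+(z(s)-1)\hat G(s)$ is
invertible on $U$ for $\re s\ge0$, and its inverse is uniformly bounded.
\end{lemma}

\begin{proof}
Let $f\in U$ and $v=\Lambda_0(s)^{-1}B^*f$. Pairing the equation for $v$ with
$\overline{sv}$ gives
\[
\re(f,\hat G(s)f)_U=(\re s)\|(v,sv)\|_\cH^2+\|\hat G(s)f\|_U^2
\ge\|\hat G(s)f\|_U^2 .
\]
Hence $\|2\hat G(s)-I\|\le1$.

The harmonic measure of a bounded segment of the imaginary axis, seen from $s$,
tends to $0$ as $|s|\to\infty$. So (H) and Poisson's formula provide
$\delta,s_0>0$ such that $\re z(s)\ge\delta$ when $\re s\ge0$ and $|s|\ge s_0$.
Now
\[
I+(z-1)\hat G=\frac{z+1}2I+\frac{z-1}2(2\hat G-I),\qquad
|z+1|-|z-1|=\frac{4\re z}{|z+1|+|z-1|}.
\]
As $z$ is bounded, a Neumann series proves the claim for $|s|\ge s_0$.

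On the remaining compact half-disc it suffices to prove injectivity, since
$\hat G$ is continuous with compact values. Let $f+(z(s)-1)\hat G(s)f=0$ and put
$v=(1-z(s))\Lambda_0(s)^{-1}B^*f$. Then $sBv=f$, and so $\Lambda(s)v=0$. By (N),
$v=0$ and $f=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (i)]
The inverse in Lemma \ref{invert} is bounded and continuous on $\re s\ge0$ and
holomorphic inside. By the Paley--Wiener theorem, $F=I+GM$ therefore has a
bounded causal inverse $K$ on $L^2(\R;U)$. We have $|F|\in\cS$ by \eqref{aM},
\eqref{response} and Lemma \ref{seq}. Then $|K|\in\ell^1$ by \eqref{BP}, and
$|K|\in\cS$ by Lemma \ref{division}, since $KF=I$.

By \eqref{loop}, $y=Ky^\xi$, and $\|y^\xi_j\|\lesssim e^{-cj}\|\xi\|$ by
\eqref{response}. Hence $\|y_j\|+\|(My)_j\|\le r_j\|\xi\|$ for some $r\in\cS$.
Estimate \eqref{response} with $f=-My$ now gives $\rho\in\cS$.
\end{proof}

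For part (ii) we must recover $\mu$ from the interior energy. We first show that
this energy controls, separately, an average of the boundary velocity and the
same average of the normal derivative. These two signals are related by $I+M$,
and we then divide one by the other.

Assume (R). Choose a ball $\mathcal O$ centred at $x_0$, of radius less than $1$,
in which the properties listed in (R) hold and such that the distance $d$ to
$\partial\Omega$ is $\mathcal C^2$ on $\bar\Omega\cap\mathcal O$ (see
\cite[Lemma 14.16]{GT}). There $0\le d<1$ and $|\nabla d|=1$, and $\nabla d=-\nu$
on the boundary. Extend $b$ to a Lipschitz function on $\mathcal O$. Fix a real
$g\in\mathcal C_c^\infty(\mathcal O)$ with $g(x_0)\ne0$, and put
\[
\gamma=b^{1/2}g|_{\GN}\in U\setminus\{0\},\qquad
[h]=\int_{\GN}\gamma h\,d\sigma\quad(h\in U).
\]
The next lemma is an averaged form of the hidden regularity of waves.

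\begin{lemma}\label{trace}
Let $J=[j-1,j+2]$ and $h\in L^2(J;U)$. If $u''+Au+B^*h=0$ on $J$, then
\[
\big\|[y]\big\|_{L^2(j,j+1)}+\big\|[h]\big\|_{L^2(j,j+1)}\le C\sup_J\|X\|,
\]
where $C$ depends only on the configuration and on $g$.
\end{lemma}

\begin{proof}
Let $q$ be Lipschitz with compact support in $\mathcal O$, let
$\eta\in\mathcal C_c^\infty(j,j+1)$ and $\epsilon=\pm1$, and put
$\psi(t,x)=\eta(t+\epsilon d(x))$. Double integrals are taken over
$J\times\Omega$. Testing the equation with $q\psi$ gives
\[
\iint q(\nabla u\cdot\nabla\psi-u'\psi')+\iint\psi\,\nabla q\cdot\nabla u
+\int\eta\int_{\GN}qb^{1/2}h\,d\sigma\,dt=0 .
\]
Since $\nabla\psi=\epsilon\psi'\nabla d$ and $|\nabla d|=1$,
\[
\nabla u\cdot\nabla\psi-u'\psi'
=\epsilon\,(\psi'\,\nabla d\cdot\nabla u-u'\,\nabla d\cdot\nabla\psi).
\]
For any smooth $u$, integrate the first term by parts in $t$ and the second in
$x$. The terms containing $\nabla u'$ cancel, and we get
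\[
\iint q(\psi'\,\nabla d\cdot\nabla u-u'\,\nabla d\cdot\nabla\psi)
=\iint\psi u'\dv(q\nabla d)-\int\eta'\int_{\GN}qu\,d\sigma\,dt .
\]
By density this identity holds for all $u\in H^1(J\times\Omega)$. Therefore
\[
\int\eta\int_{\GN}qb^{1/2}h\,d\sigma\,dt
-\epsilon\int\eta'\int_{\GN}qu\,d\sigma\,dt
=-\iint\psi\big(\nabla q\cdot\nabla u+\epsilon u'\dv(q\nabla d)\big).
\]
The right-hand side is at most $C_q\|\eta\|_{L^2}\sup_J\|X\|$ in modulus. As this
holds for both signs, each term on the left obeys the same bound. For $q=g$ the
first term is $\int\eta[h]\,dt$. For $q=bg$ the second is
$\epsilon\int\eta[y]\,dt$. The lemma follows by duality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (ii)]
Condition (N) follows from Proposition \ref{laplace}. For the solution of $(S)$
with data $\xi$, let $p_\xi=[y]$, extended by zero to $t<0$. Then
$[y+My]=(I+M)p_\xi$, where $M$ now acts on scalar functions. We apply
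Lemma \ref{trace} for $j\ge1$ and Theorem \ref{wp} for $j=0$. Since $\rho\in\cS$,
there is $r\in\cS$ such that
\begin{equation}\label{p}
\|p_\xi\|_{L^2(j,j+1)}+\|(I+M)p_\xi\|_{L^2(j,j+1)}\le r_j\|\xi\| .
\end{equation}
For compactly supported $\zeta\in L^2(\R;\cH)$, define
\[
F\zeta=\int_\R p_{\zeta(\tau)}(\cdot-\tau)\,d\tau
\]
as a Bochner integral in $L^2(\R)$. By \eqref{p}, the $j$-th blocks of $F$ and of
$(I+M)F$ have norm at most $r_{j-1}+r_j$. So $F$ extends to a block operator from
$L^2(\R;\cH)$ to $L^2(\R)$, with $|F|\in\cS$ and $|(I+M)F|\in\cS$.

We claim that $FF^*$ is invertible. The operator $F$ is the Fourier multiplier
whose symbol at $s=\ii\omega$ is the linear form
\[
\hat F(s):\ \xi\mapsto\hat p_\xi(s)=\langle B^*\gamma,s\hat u(s)-u_0\rangle .
\]
Hence $FF^*$ is the scalar multiplier $\|\hat F(\ii\omega)\|^2$, which we have to
bound from below. Let $v=\Lambda(s)^{-1}B^*\gamma$. By \eqref{lap},
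$\Lambda(s)(s\hat u(s)-u_0)=su_1-Au_0$. The symmetry of $\Lambda(s)$ then gives
\[
\hat F(s)\xi=\int_\Omega(su_1v-\nabla u_0\cdot\nabla v)\,dx,
\qquad\text{so that}\qquad\|\hat F(s)\|=\|(v,sv)\|_\cH .
\]
On the other hand, the function $e^{st}v$ satisfies the equation of
Lemma \ref{trace} with $y=e^{st}sBv$ and $h=z(s)y-e^{st}\gamma$. For it,
$z(s)[y]-[h]=e^{st}\|\gamma\|_U^2$, and $|e^{st}|=1$. The lemma yields
\[
\|\gamma\|_U^2\le C(1+\sup|z|)\,\|(v,sv)\|_\cH ,
\]
uniformly in $\omega$. This proves the claim.

By \eqref{sum} and \eqref{aM}, the causal operator $K=I+M$ has summable blocks.
Lemma \ref{division} gives $|I+M|\in\cS$, and \eqref{aM} gives $a\in\cS$.
\end{proof}

\subsection{All configurations}

We can now describe the measures for which the conclusion of \cite{CN} holds.
This is the case $\cS=\cS_{\exp}$ of the following theorem.

\begin{theorem}\label{all}
Let $n\ge2$, let $\mu_0>0$, let $\mu$ satisfy \eqref{sum}, and let $\cS$ be a
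decay class. The following statements are equivalent.
\begin{itemize}
\item[(a)] $\rho\in\cS$ in every configuration that satisfies {\rm(G)}.
\item[(b)] $\rho\in\cS$ in every multiplier configuration.
\item[(c)] $\rho\in\cS$ in every shell $\Omega_R$, $R>1$.
\item[(d)] Conditions {\rm(P)} and {\rm(H)} hold, and $a\in\cS$.
\end{itemize}
\end{theorem}

\begin{proof}
By Example \ref{multiplier}, (a) implies (b) and (b) implies (c).

Assume (d), and consider a configuration satisfying (G). By Theorem \ref{main} it
suffices to check (N), and we may normalize $\mu_0=1$. By (P) and Poisson's
formula, $\re z(s)>0$ for $\re s\ge0$, $s\ne0$. If $\Lambda(s)v=0$, pairing with
$\overline{sv}$ gives
\[
(\re s)\|(v,sv)\|_\cH^2+\re z(s)\,\|sBv\|_U^2=0 .
\]
Thus $sBv=0$, so $\Lambda_0(s)v=0$ and $v=0$. This proves (a).

Assume (c). Then $a\in\cS$ by Theorem \ref{main} (ii). To obtain (P) and (H) we
tune the radius $R$, much as the delay is tuned in the instability examples of
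\cite{NP}. We work with $b=1$ and the original $z$. For a smooth radial function
$v=r^{-(n-1)/2}w(r)$, $r=|x|$, one has
\[
\Delta v=r^{-(n-1)/2}\big(w_{rr}-c_nr^{-2}w\big),\qquad c_n=(n-1)(n-3)/4,
\]
and the boundary conditions in (N) at $s=\ii\omega$ read
\begin{equation}\label{radial}
w(1)=0,\qquad
w_r(R)+\Big(\ii\omega z(\ii\omega)-\frac{n-1}{2R}\Big)w(R)=0 .
\end{equation}

\emph{Proof of {\rm(P)}.} Suppose that $\re z(\ii\omega)=0$ for some $\omega>0$,
so that $\ii\omega z(\ii\omega)$ is real. Let $w$ solve
$w_{rr}+(\omega^2-c_nr^{-2})w=0$ with $w(1)=0$ and $w_r(1)=1$. By Sturm
comparison, $w$ has a first zero $r_1>1$, and $w_r(r_1)<0$. The left-hand side of
the second equation in \eqref{radial} is a real continuous function of $R$. It
equals $1$ at $R=1$ and is negative at $R=r_1$, so it vanishes for some
$R\in(1,r_1)$. Then (N) fails in $\Omega_R$, contrary to
Proposition \ref{laplace}.

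Hence $\re z(\ii\omega)$ has a constant strict sign for $\omega>0$. If it were
negative, Poisson's formula would give $\re z\le0$ in the half-plane, whereas
$z(s)\to\mu_0>0$ as $s\to+\infty$. So (P) holds.

\emph{Proof of {\rm(H)}.} Suppose that (H) fails. By (P) and the boundedness of
$z$, there are $\omega_k\to+\infty$ and $\beta\in\R$ with
$z(\ii\omega_k)\to\ii\beta$. Choose $\theta$ with $\cos\theta=\beta\sin\theta$.
For each $N\ge1$ the set
\[
\big\{R>1:\ |e^{\ii\omega_k(R-1)}-e^{\ii\theta}|<1/N\text{ for some }k\ge N\big\}
\]
is open and dense in $(1,\infty)$. By Baire's theorem there is $R>1$ such that
$e^{\ii\omega_k(R-1)}\to e^{\ii\theta}$ along a subsequence. Along it, put
\begin{align*}
w_k(r)&=\sin(\omega_k(r-1))+\epsilon_k\frac{r-1}{R-1}\sin(\omega_k(r-R)),\\
\epsilon_k&=-\cos(\omega_k(R-1))
+\Big(\frac{n-1}{2R\omega_k}-\ii z(\ii\omega_k)\Big)\sin(\omega_k(R-1)).
\end{align*}
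Then $w_k$ satisfies \eqref{radial} with $\omega=\omega_k$, and
$\epsilon_k\to-\cos\theta+\beta\sin\theta=0$. The $L^2(\Omega_R)$ norms of
$v_k=r^{-(n-1)/2}w_k$ have a positive limit, while
\[
\|\Lambda(\ii\omega_k)v_k\|_{L^2}=\|(\Delta+\omega_k^2)v_k\|_{L^2}
\lesssim1+|\epsilon_k|\omega_k=o(\omega_k).
\]
This contradicts \eqref{resolvent}.
\end{proof}

\begin{remark}
Under \eqref{CNcond} one has $\re z\ge\mu_0-|\mu|([0,\infty))>0$ and
$a_j\lesssim e^{-\alpha j}$, so (d) holds with $\cS=\cS_{\exp}$. The energy used
in \cite{CN} is $E_0$ plus two memory terms, built from a finite positive measure
$\lambda$ with an exponentially small tail. Up to a constant, these terms are
bounded by
\[
\lambda([0,\infty))\int_{t/2}^\infty\|y\|_U^2
+\lambda([t/2,\infty))\int_0^\infty\|y\|_U^2 .
\]
By the estimate on $y$ in Theorem \ref{main} (i), they decay exponentially too.
The exponential decay proved in \cite{CN} is thus recovered for the energy used
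there.
\end{remark}

\subsection{The leading term}

For kernels with a regular tail, the rate is attained by every solution such that
$bu_0$ is not zero on $\GN$. Scalar results of this type go back to
\cite{CNW,AR1}.

\begin{theorem}\label{profile}
Assume {\rm(G)}, {\rm(H)} and {\rm(N)}. Let $\varphi$ be an integrable admissible
rate. Suppose that $d\mu=k(t)\,dt$ outside a bounded interval, and that
$k(t)/\varphi(t)\to\ell\in\R$ as $t\to\infty$. For $(u_0,u_1)\in\cH$, let $w\in V$
be the weak solution of
\[
\Delta w=0\text{ in }\Omega,\qquad w=0\text{ on }\GD,\qquad
\partial_\nu w=bu_0\text{ on }\GN .
\]
Then $(u(t),u'(t))/\varphi(t)\to(\ell w,0)$ in $\cH$. In particular,
\[
\lim_{t\to\infty}\frac{E_0(t)}{\varphi(t)^2}
=\frac{\ell^2}2\int_\Omega|\nabla w|^2\,dx .
\]
\end{theorem}

\begin{proof}
The product $\ell w$ is unchanged by the normalization $\mu_0=1$. As $\varphi$ is
integrable, $\sum\kappa_i\varphi(i)<\infty$. For a sequence $(v_j)_{j\ge0}$ we
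write $\tilde v_j=v_j/\varphi(j)$, and $o(1)$ refers to $j\to\infty$.

Let $F_j$, $j\ge0$, be operators between Banach spaces with
$F_j/\varphi(j)\to F_\infty$ in norm, and let $\tilde v$ be bounded. Then
\begin{equation}\label{asym}
\frac1{\varphi(j)}\sum_{i=0}^jF_iv_{j-i}
=\sum_{i=0}^jF_i\tilde v_{j-i}+F_\infty\sum_{i\ge0}v_i+o(1).
\end{equation}
Indeed, the terms with $i\le j/2$ on the left differ from the first sum on the
right by at most a constant times
\[
\sum_{i\le j/2}\varphi(i)\Big(\frac{\varphi(j-i)}{\varphi(j)}-1\Big)
+\sum_{i>j/2}\varphi(i),
\]
which tends to $0$. The other terms add up to
$\sum_{i<j/2}F_{j-i}v_i/\varphi(j)$, which tends to $F_\infty\sum v_i$. Both
limits follow by dominated convergence, with majorant $C\kappa_i\varphi(i)$.

Put $f=-My$. Since $a\in\cS_\varphi$, Theorem \ref{main} (i) shows that $\tilde y$
and $\tilde f$ are bounded and that $u(t)\to0$ in $V$. Hence
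$\int_0^\infty y\,dt=-Bu_0$. For large $j$, $M_j$ is the integral operator on
$(0,1)$ with kernel $k(j+t-\tau)$. So $M_j/\varphi(j)$ converges in norm to the
operator that sends $g$ to the constant function $\ell\int_0^1g$. By
\eqref{asym},
\begin{equation}\label{ftilde}
\tilde f=-M\tilde y+\ell Bu_0+o(1).
\end{equation}

By \eqref{response}, the map $f\mapsto(X,y)$ defined by \eqref{forced} with zero
data has exponentially small blocks, with values in
$\mathcal C([0,1];\cH)\times L^2(0,1;U)$. The contribution of $\xi$ is
exponentially small too. So \eqref{asym}, with $F_\infty=0$, shows that
$(\tilde X,\tilde y)$ is, up to $o(1)$, the response of \eqref{forced} to the
input $\tilde f$ with zero data. The response to an input $o(1)$ is $o(1)$. By
(G), the response to the constant input $\ell Bu_0$ tends to the stationary
solution
\[
X=(\ell A^{-1}B^*Bu_0,0)=(\ell w,0),\qquad y=0 .
\]
Thus \eqref{ftilde} gives $(I+GM)\tilde y=o(1)$. The inverse of $I+GM$ is causal
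with summable blocks, so $\tilde y=o(1)$. Then $\tilde f=\ell Bu_0+o(1)$ by
\eqref{ftilde}, and $\tilde X_j\to(\ell w,0)$ uniformly on $[0,1]$. Finally
$\varphi(j+t)/\varphi(j)\to1$ uniformly for $t\in[0,1]$.
\end{proof}

\section{Examples}

In this section the configuration satisfies (G) and (R). Any multiplier
configuration will do.

\begin{example}
Let $\mu$ have a constant sign outside a bounded interval, and let (P) and (H)
hold. Then $a_j=\int\chi_j\,d|\mu|$ for large $j$. So $(S)$ is exponentially
stable if and only if $\int e^{\alpha t}d|\mu|<\infty$ for some $\alpha>0$. For an
admissible rate, $E_0(t)\lesssim\varphi(t)^2E_0(0)$ if and only if
$|\mu|([t,t+1])=O(\varphi(t))$.
\end{example}

\begin{example}
If $|\mu|([0,\infty))<\mu_0$, then (P) and (H) hold. So $\sum\rho_j<\infty$, and
the energy tends to zero uniformly without any moment assumption. If in addition
$\mu=\sum_{i\ge1}\mu_i\delta_{\tau_i}$ with $\tau_1>0$ and
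$\tau_{i+1}-\tau_i\ge2$, then $a_j=\int\chi_j\,d|\mu|$ whatever the signs. For
every $p>0$,
\[
E_0(t)\lesssim(1+t)^{-2p}E_0(0)\quad\Longleftrightarrow\quad
\mu_i=O(\tau_i^{-p}).
\]
\end{example}

\begin{example}\label{kernels}
Let $d\mu=k\,dt$ with $k\in L^1(0,\infty)$. Then (H) holds by the
Riemann--Lebesgue lemma. By Theorem \ref{main} and Proposition \ref{blocks},
$(S)$ is exponentially stable in the given configuration if and only if (N) holds
and $\hat k$ has a bounded holomorphic extension to some half-plane
$\re s>-\epsilon$.

Condition (P) holds if $\|k\|_{L^1}\le\mu_0$, equality included, because
$|\cos\omega t|<1$ almost everywhere. It also holds if $k$ is nonnegative and
convex, of any size, because the cosine transform of $k$ is then nonnegative. For
$k(t)=c(1+t)^{-p}$ with $c>0$ and $p>1$, Theorem \ref{profile} gives
\[
\lim_{t\to\infty}t^{2p}E_0(t)=\frac{c^2}2\int_\Omega|\nabla w|^2\,dx .
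\]
For $k(t)=ce^{-t^q}$ with $c>0$ and $0<q<1$, the quantity $e^{2t^q}E_0(t)$ has the
same limit.
\end{example}

\begin{example}
Let $\tau>0$ and $\mu=\mu_0\sum_{l=1}^{N-1}(1-l/N)\delta_{l\tau}$. The positivity
of the Fej\'er kernel gives $\re z(\ii\omega)\ge\mu_0/2$. So $(S)$ is
exponentially stable for all $\tau$ and $N$, although the total delayed gain
$(N-1)\mu_0/2$ is as large as we wish compared with $\mu_0$.
\end{example}

\begin{example}
On the support of $\chi_j$, the phases $\pm e^t-\omega t$ have second derivative
of modulus at least $e^{j-1}$, for every $\omega$. For $d\mu=k\,dt$ with
$k(t)=h(t)\sin(e^t)$ and $h\in\mathcal C^1$, van der Corput's lemma therefore
gives
\[
a_j\le Ce^{-j/2}\sup_{t\ge0,\ |t-j|\le1}\big(|h(t)|+|h'(t)|\big),
\]
with an absolute constant $C$.

Take first $h(t)=\mu_0(1+t)^{-2}$. By Example \ref{kernels}, both $k$ and $|k|$
satisfy (P) and (H). With the kernel $k$, the system is exponentially stable. With
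the kernel $|k|$, $a_j$ is of exact order $j^{-2}$, so
$E_0(t)\lesssim(1+t)^{-4}E_0(0)$ and the exponent $4$ cannot be increased. Hence
no condition on $|\mu|$ alone can characterize exponential stability.

Take now $h(t)=ce^{t/4}$. Then $a_j\le C|c|e^{-j/4}$. For small $c\ne0$ we have
$\sum a_j<\mu_0$, so (P) and (H) hold. The system is exponentially stable,
although the amplitude of its kernel grows exponentially.
\end{example}

\begin{thebibliography}{99}

\bibitem{ACS} M. Aassila, M. M. Cavalcanti, J. A. Soriano, Asymptotic stability
and energy decay rates for solutions of the wave equation with memory in a
star-shaped domain, \emph{SIAM J. Control Optim.} 38 (2000), 1581--1602.

\bibitem{APZ} F. Alabau-Boussouira, J. Pr\"uss, R. Zacher, Exponential and
polynomial stability of a wave equation for boundary memory damping with singular
kernels, \emph{C. R. Math. Acad. Sci. Paris} 347 (2009), 277--282.

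\bibitem{AR1} J. A. D. Appleby, D. W. Reynolds, Subexponential solutions of linear
integro-differential equations and transient renewal equations, \emph{Proc. Roy.
Soc. Edinburgh Sect. A} 132 (2002), 521--543.

\bibitem{AR2} J. A. D. Appleby, D. W. Reynolds, On necessary and sufficient
conditions for exponential stability in linear Volterra integro-differential
equations, \emph{J. Integral Equations Appl.} 16 (2004), 221--240.

\bibitem{BLR} C. Bardos, G. Lebeau, J. Rauch, Sharp sufficient conditions for the
observation, control, and stabilization of waves from the boundary, \emph{SIAM J.
Control Optim.} 30 (1992), 1024--1065.

\bibitem{BP} S. Bochner, R. S. Phillips, Absolutely convergent Fourier expansions
for non-commutative normed rings, \emph{Ann. of Math.} 43 (1942), 409--418.

\bibitem{Bo1} G. J.-M. Bomisso, Two-sided weighted-history transfer for abstract
systems with infinite memory, arXiv:2611.31625 (2026).

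\bibitem{Bo2} G. J.-M. Bomisso, Two-sided decay transfer and saturation in
abstract second-order systems with completely monotone memory, arXiv:2612.06522
(2026).

\bibitem{CNW} J. Chover, P. Ney, S. Wainger, Functions of probability measures,
\emph{J. Analyse Math.} 26 (1973), 255--302.

\bibitem{CLO} P. Cornilleau, J.-P. Loh\'eac, A. Osses, Nonlinear Neumann boundary
stabilization of the wave equation using rotated multipliers, \emph{J. Dyn.
Control Syst.} 16 (2010), 163--188.

\bibitem{CN} P. Cornilleau, S. Nicaise, Energy decay for solutions of the wave
equation with general memory boundary conditions, arXiv:0902.1823 (2009).

\bibitem{FP} M. Fabrizio, S. Polidoro, Asymptotic decay for some differential
systems with fading memory, \emph{Appl. Anal.} 81 (2002), 1245--1264.

\bibitem{GT} D. Gilbarg, N. S. Trudinger, \emph{Elliptic Partial Differential
Equations of Second Order}, 2nd ed., Springer, 1983.

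\bibitem{Gu} A. Guesmia, Stabilisation de l'\'equation des ondes avec condition
aux limites de type m\'emoire, \emph{Afrika Mat.} (3) 10 (1999), 14--25.

\bibitem{GLO} C. Guiver, H. Logemann, M. R. Opmeer, Transfer functions of
infinite-dimensional systems: positive realness and stabilization, \emph{Math.
Control Signals Systems} 29 (2017).

\bibitem{Ko} V. Komornik, \emph{Exact Controllability and Stabilization. The
Multiplier Method}, Masson and Wiley, 1994.

\bibitem{MHM} F. Monteghetti, G. Haine, D. Matignon, Asymptotic stability of the
multidimensional wave equation coupled with classes of positive-real impedance
boundary conditions, arXiv:1812.04844 (2018).

\bibitem{Mu} S. Murakami, Exponential asymptotic stability for scalar linear
Volterra equations, \emph{Differential Integral Equations} 4 (1991), 519--525.

\bibitem{NP} S. Nicaise, C. Pignotti, Stability and instability results of the
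wave equation with a delay term in the boundary or internal feedbacks, \emph{SIAM
J. Control Optim.} 45 (2006), 1561--1585.

\bibitem{NP2} S. Nicaise, C. Pignotti, Stabilization of the wave equation with
boundary or internal distributed delay, \emph{Differential Integral Equations} 21
(2008), 935--958.

\bibitem{Pe} G. Peralta, Stabilization of viscoelastic wave equations with
distributed or boundary delay, \emph{Z. Anal. Anwend.} 35 (2016), 359--381.

\bibitem{Pr} J. Pr\"uss, Decay properties for the solutions of a partial
differential equation with memory, \emph{Arch. Math.} 92 (2009), 158--173.

\bibitem{St} R. Stahn, On the decay rate for the wave equation with viscoelastic
boundary damping, arXiv:1701.01013 (2017).

\bibitem{WT} G. Weiss, M. Tucsnak, How to get a conservative well-posed linear
system out of thin air. Part I, \emph{ESAIM Control Optim. Calc. Var.} 9 (2003),
247--273.

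\end{thebibliography}

\end{document}
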